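# The Price of Priority Levels: Coflow Scheduling with Few Queues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sincronia schedules coflows through priorities alone and stays within 4× of optimal. Its proof uses one priority level per coflow, whereas switches offer only a handful. We ask what $q$ levels can guarantee.

We work in the big switch model with all coflows present at time 0. Each coflow holds one level at a time, levels may change, and the guarantee must hold for every order-preserving transport. With unlimited computation, the best ratio for $q\ge2$ levels is exactly
$$2\min_{b>1}\frac{b-1}{(1-b^{1-q})\ln b}.$$
In polynomial time, assuming $\mathsf P\ne\mathsf{NP}$, it is exactly $4e$ for two levels and $4+8/q+O(\log q/q^2)$ for $q$ levels. We also show that with unlimited levels it is NP-hard to beat Sincronia's factor of 4, even if the order may change over time. The hardness factor previously known was $2-\varepsilon$.

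## 1. INTRODUCTION

A coflow is a set of flows that is useful only once its last flow has arrived. Early designs for minimizing the average coflow completion time (CCT) computed a rate for every flow [2]. Agarwal et al. [1] showed that this can be avoided. Their design, Sincronia, only orders the coflows, and every transport that respects the order is then within 4× of optimal.

An order on $n$ coflows takes $n$ priority levels, and a commodity switch typically has eight. Sincronia's TCP implementation therefore gives separate levels to the first few coflows and puts all others in the lowest level [1, §4.3]. This works well in their experiments, but we show in §3.1 that it loses the guarantee entirely. Does any guarantee survive with $q$ levels, and what is the best one?

This paper gives two rules for assigning levels.

- **Grouping.** Cut the order into groups of geometrically growing load, and give separate levels to the first $q-1$ unfinished *groups*.
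- **Timed promotion.** Give each coflow one number, and raise its level at fixed multiples of that number.

Our main technical results are lower bounds. Applied to a suitable order, grouping is optimal among all ways of using $q$ levels. Among polynomial-time rules, grouping is optimal for two levels, and timed promotion is optimal up to an additive $O(\log q/q^2)$, unless $\mathsf P=\mathsf{NP}$.

**Table 1:** Best ratio with $q$ levels, to two decimals. All coflows arrive at time 0 and the transport is worst-case.

| Levels $q$ | 2 | 3 | 4 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|---|
| Unlimited computation (exact) | 5.44 | 3.83 | 3.28 | 2.62 | 2.32 | 2 |
| Achieved in polynomial time | 10.87 | 7.67 | 6.56 | 5.18 | 4.56 | 4 [1] |
| NP-hard to beat | 10.87 | 7.53 | 6.39 | 5.06 | 4.51 | 4 |

The last column separates priorities from rates. A scheduler that sets the rates of divisible flows can achieve $2+\varepsilon$ in randomized polynomial time [3]. For a scheduler that only orders coflows, every ratio below 4 is NP-hard.

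## 2. OVERVIEW

We define priority-based designs (§2.1), and then state the objective and the earlier results that we use (§2.2).

### 2.1 The Priority Abstraction

**Definition 1** *A **$q$-level coordinator** gives each coflow $c$ a level $\ell_c(t)\in\{1,\dots,q\}$ at each time $t$, where level 1 is served first. It knows the instance, may observe the execution, and may change levels any finite number of times.*

All flows of a coflow share its level. Finished coflows keep an arbitrary level.

**Definition 2** *A transport is **order-preserving** if, at each time $t$, every unfinished flow of every coflow $c$ has an ingress or egress port that is saturated by flows of level at most $\ell_c(t)$.*

This is the property used in the analysis of [1], with ties allowed. Strict priorities with max-min fair sharing inside each level satisfy it. So does the *greedy transport*, which scans the flows by level and gives each the largest rate still available. A strict order $\prec_t$ is the special case in which all levels are distinct.

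### 2.2 Problem Statement and Prior Results

**Conceptual Model.** The network is a big switch whose ports have capacity 1. Flows are divisible, and all coflows arrive at time 0. Coflow $c$ is nonempty, has weight $w_c>0$, and has $d_c^p$ data at port $p$.

**Performance Objective.** The cost of a schedule is $\sum_cw_c\mathrm{CCT}_c$, and OPT is the least cost of any feasible rate allocation. A coordinator has *ratio* $R$ if its cost is at most $R\cdot\mathrm{OPT}$ for every instance and every order-preserving transport.

Let $P_q$ be the infimum of the ratios of $q$-level coordinators. Let $P_q^{\rm poly}$ be the infimum over deterministic coordinators whose total running time, including all level changes, is polynomial.

**Ordering [1, 4].** For an order $\sigma$, let $L_k=\max_p\sum_{i\le k}d^p_{\sigma(i)}$. Sincronia's BSSI algorithm finds in polynomial time an order with $\sum_kw_{\sigma(k)}L_k\le2\,\mathrm{OPT}$. With unlimited levels, coflow $\sigma(k)$ finishes by time $2L_k$.

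**Linear Relaxation [1, 5].** In polynomial time one can find numbers $C_c>0$ with $\sum_cw_cC_c\le\mathrm{OPT}$ and
$$\sum_{c\in S}d_c^pC_c\ \ge\ \tfrac12\Big(\sum_{c\in S}d_c^p\Big)^2\quad\text{for every port }p\text{ and every set }S.\tag{1}$$

**Lower Bounds [6, 7].** It is NP-hard to approximate OPT within $2-\varepsilon$.

## 3. DESIGN

We present grouping (§3.1) and timed promotion (§3.2). Throughout, $q\ge2$ is fixed and
$$\gamma_q=\min_{b>1}\frac{b-1}{(1-b^{1-q})\ln b}.$$
Thus $\gamma_2=e$, and $\gamma_q\to1$ as $q\to\infty$.

### 3.1 Grouping

**Algorithm 1** Grouping, for an order $\sigma$, a base $b>1$ and a shift $x\in[0,1)$

1. For each integer $i$, let $G_i=\{\sigma(k):b^{i-1+x}<L_k\le b^{i+x}\}$.
2. At all times, give levels $1,\dots,q-1$ to the first $q-1$ groups that contain an unfinished coflow.
3. Give level $q$ to all other coflows.

**An Example.** Take $n$ ingress ports. Each has its own small coflow, which is one unit flow. One further coflow has $n$ unit flows at every ingress port. All weights are 1, and no two flows share an egress port. Serving the small coflows first costs $2n+1$. For that order and large $n$, Algorithm 1 puts the small coflows in one group of their own and attains this cost. Sincronia's rule promotes only a few of them at a time.

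**Claim 1** *On this example, a coordinator that keeps at most $q$ unfinished coflows above the lowest level has cost $\Omega(n/q)\cdot\mathrm{OPT}$ under max-min fair sharing.*

### 3.2 Timed Promotion

The second rule needs no feedback from the network. For $k=1,\dots,q$, let
$$s_k=\frac{(k+1)^2}{((q+1)^2-4)^2}\sum_{j=2}^q\frac{(j+1)^4-j^4}{j^2}.\tag{2}$$

**Algorithm 2** Timed promotion

1. Compute the numbers in (1), and set $D_c=2C_c$.
2. Start every coflow at level $q$.
3. Promote coflow $c$ by one level at each of the times $s_1D_c,\dots,s_{q-1}D_c$.

**High-level idea.** After its $k$-th promotion, a coflow can be blocked at time $t$ only by coflows $c'$ with $D_{c'}\le t/s_k$. By (1), a port cannot stay busy for long with coflows whose $D$-values are small on average.

**Formal statement of results.** The proofs for this section are in §10.

**Theorem 1** *For every $q\ge2$,*
$$P_q\le2\gamma_q\qquad\text{and}\qquad P_q^{\rm poly}\le\min\{4\gamma_q,\,2s_q\}.$$
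*Moreover, $2s_q=4+8/q+O(\log q/q^2)$.*

## 4. LIMITS OF PRIORITIES

Our lower bounds all use unit weights. The first needs no complexity assumption.

**Theorem 2** *For every $q\ge2$, $P_q=2\gamma_q$. With unlimited levels, the best ratio is 2.*

Define $\rho_1=0$ and $\rho_{q+1}=e^{\rho_q-1}$.

**Theorem 3** *Unless $\mathsf P=\mathsf{NP}$, $P_q^{\rm poly}\ge4/\rho_q$ for every $q\ge2$. Under this assumption, therefore,*
$$P_2^{\rm poly}=4e\qquad\text{and}\qquad P_q^{\rm poly}=4+8/q+O(\log q/q^2).$$

The proof of Theorem 3 uses only the greedy transport with a fixed rule for ties. For strict orders, the transport does not matter at all.

**Theorem 4** *For every $\varepsilon>0$, given an instance and a number $Z$, it is NP-hard to distinguish the following cases.*

- *Some fixed order has cost at most $Z$ under every order-preserving transport.*
- *Every strict order, even one that changes over time, has cost at least $(4-\varepsilon)Z$ under every order-preserving transport.*

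A transport may break ties in a fixed way. Hence, unless $\mathsf P=\mathsf{NP}$, no polynomial-time coordinator has ratio below 4, however many levels it has. Theorem 2 is proved in §11, and Theorems 3 and 4 in §12.

## 5. OPEN PROBLEMS

**The remaining gap.** For finite $q\ge3$, our two bounds on $P_q^{\rm poly}$ do not meet. They differ by less than 3% for the values in Table 1.

**Fair sharing.** Theorems 2 and 3 use transports that break ties unfairly. A coordinator that can rely on fair sharing inside a level might do better.

**Arrivals and practice.** We have not treated online arrivals or evaluated the two rules on traces. Our lower bounds need very many ports.

## 6. RELATED WORK

**Scheduling with few queues.** Aalo [8] places coflows in queues by exponentially spaced thresholds. pFabric [9], PIAS [10] and SP-PIFO [11] map fine-grained priorities onto a few queues. Benet et al. [12] address the packet reordering caused by changes in Sincronia's priorities. We know of no earlier constant ratio for coflows with a constant number of levels and an arbitrary order-preserving transport.

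**Recent theory results.** In the slotted model, the factor 4 has been improved to $140/41$ [13] and then to $58/21$ [14]. These algorithms choose the flows sent in every slot, so our lower bounds do not apply to them. The $2-\varepsilon$ hardness [6, 7] turns vertices into jobs and hyperedges into machines. We start from the same idea, using a theorem of Guruswami and Lee [15]. Lemma 6 uses weak regularity in the spirit of Frieze and Kannan [16].

**Geometric schedules.** Randomly shifted geometric groups are a standard tool [17] and have been used for coflows [18]. The timetable in Lemma 1 is the exponential schedule for contract algorithms [19], with the top $q-1$ levels acting as processors. Guo et al. [20] showed that $\gamma_q$ is the optimal logarithmic average for contract scheduling on $q-1$ processors. The constant and the accounting in logarithmic time used in §11 thus appear in their work. What is new there is that a switch forces this accounting on every priority rule.

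## 7. PROOF OUTLINE FOR THEOREMS 2–4

We index coflows, or classes of coflows, by $r=1,2,\dots$, and arrange that index $r$ can finish by about time $1/r$. Given a level for each index, call $j\ge2$ a **cut** if its level is strictly smaller than that of every smaller index. There are at most $q-1$ cuts at any time.

Let $\kappa_r(t)$ be the smallest index in $\{1,\dots,r\}$ whose level is minimum in that set. It equals the largest cut that is at most $r$, or 1 if there is none. In particular, it is nondecreasing in $r$. The coordinator cannot stop the transport from serving $\kappa_r(t)$ ahead of $r$. The smaller $\kappa_r(t)$ is, the more data it can have at a port.

Each instance contains a separate gadget for every permissible mix of blocking data. Whatever the coordinator does, one gadget matches it. For Theorem 2, the gadget is a tree in which the two ports of a flow take turns blocking it.

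For Theorems 3 and 4, the blocking data consists of hyperedges. If the hypergraph has a balanced coloring, the colors can be served in turn, and class $r$ finishes at about $1/(2r)$ on average. If it has no large independent set, we find blocking data that stays near the front of the order, however the order changes. Two waves of such data then delay a typical coflow, first at its ingress port and then at its egress port.

## 8. CONCLUSION

For coflows present at time 0 on a big switch, two priority levels already give a constant ratio under every order-preserving transport, and eight give 5.18. Further levels bring the ratio down to 4. Going below 4 in polynomial time takes more than coflow priorities, unless $\mathsf P=\mathsf{NP}$.

## 10. APPROXIMATION ALGORITHMS

From here on, $m=q-1$. Statements about rates are meant for almost every time.

**Proof of Claim 1.** The $n$ flows of the large coflow at an ingress port have equal rates, so they all last until time $n$. Until then, a small coflow in the lowest level has rate at most $1/(n+1)$. To finish by time $t=n/(4q)$, it must therefore spend at least $1/2$ time unit above the lowest level. At most $2qt=n/2$ coflows can do so. The cost is thus at least $n^2/(8q)$, while $\mathrm{OPT}\le2n+1$. ■

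**Lemma 1** *Under Algorithm 1, group $G_i$ finishes by $T_i=2b^{i+x}/(1-b^{-m})$.*

**Proof** Use induction on $i$; groups of sufficiently small index are empty. At time $T_{i-m}$, all groups of index at most $i-m$ have finished. From then on, an unfinished $G_i$ has a level of its own, and only earlier groups have smaller levels. So each unfinished flow of $G_i$ has a port saturated by groups of index at most $i$. These groups have at most $b^{i+x}$ data at each of its two ports. The flow therefore finishes by $T_{i-m}+2b^{i+x}=T_i$. ■

**Lemma 2** *Under Algorithm 2, coflow $c$ finishes by $s_qD_c$.*

**Proof** For every port $p$ and all amounts $0\le z_c\le d_c^p$,
$$\sum_cz_cD_c\ge\Big(\sum_cz_c\Big)^2.\tag{3}$$
Indeed, the difference of the two sides is concave in $z$, and (1) makes it nonnegative at the corners of the box.

Rescale time and data so that $D_c=1$. Suppose a flow of $c$ is unfinished at time $s_q$. Assign each time in $[s_1,s_q]$ to one of its two ports that is saturated as in Definition 2. Let the ports receive total times $M_1$ and $M_2$.

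At a time $t\in[s_k,s_{k+1})$, the saturating coflows $c'$ have $D_{c'}\le t/s_k$. The inequality is strict for all but finitely many $t$. Apply (3) at each port to the data sent during its assigned times. This gives
$$\sum_{k=1}^{q-1}\frac{s_{k+1}^2-s_k^2}{2s_k}>M_1^2+M_2^2\ge\frac{(s_q-s_1)^2}{2}.$$
By (2), the two ends are equal, a contradiction. ■

**Proof of Theorem 1.** For uniform $x$, rounding $L_k$ up to the form $b^{i+x}$ multiplies it by $\int_0^1b^y\,dy=(b-1)/\ln b$ in expectation. By Lemma 1, the best base and some shift give cost at most $2\gamma_q\sum_kw_{\sigma(k)}L_k$.

If $\sigma$ is the completion order of an optimal schedule, this sum is at most OPT. Hence $P_q\le2\gamma_q$. For the BSSI order it is at most $2\,\mathrm{OPT}$. The weighted sum of the bounds in Lemma 1 is periodic in $x$, and it increases except where some $b^{i+x}$ reaches some $L_k$. So it suffices to try those $n$ shifts. Rational bases close to the best one give $P_q^{\rm poly}\le4\gamma_q$.

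Lemma 2 gives ratio $2s_q$. The sum in (2) equals $\sum_{j=2}^q(4j+6+4/j+1/j^2)=2q^2+8q+O(\log q)$, which yields the expansion. ■

## 11. LOWER BOUND WITH UNLIMITED COMPUTATION

Fix large integers $N$ and $n$, and set $\varepsilon=1/N$ and $\eta=\varepsilon/(3n^2)$. The coflows are $1,\dots,n$. Call $(a_1,\dots,a_r)$ *feasible* if its entries are positive multiples of $\eta$ and $a_j+\dots+a_r\le1/j$ for all $j\le r$.

For each $r\le n$ and each feasible $(a_1,\dots,a_r)$, add a complete $N$-ary tree of depth $h=2/\eta+1$ on new ports. Nodes at even depth are ingress ports, and the others are egress ports. Every edge carries a flow of size $a_j/N$ of each coflow $j\le r$. *Layer* $i$ consists of the edges between depths $i-1$ and $i$.

Serving $r,r-1,\dots,1$ in turn, at rate $1/(N+1)$ on every edge, finishes coflow $j$ by $(1+\varepsilon)/j$. Hence $\mathrm{OPT}\le(1+\varepsilon)(1+\ln n)$.

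Recall $\kappa_r$ from §7. Let $T_r$ be the first time $t$ at which, for some $j\le r$, the set $\{u\le t:\kappa_r(u)\ge j\}$ has measure $2(1-\varepsilon)/j$. Call such a $j$ a *witness* for $r$. Taking $j=1$ shows that $T_r<2$. Also, $T_r$ is nonincreasing in $r$.

**Lemma 3** *There is an order-preserving transport under which every coordinator has $\mathrm{CCT}_r\ge T_r$ for all $r$.*

**Proof** Consider a tree for $(a_1,\dots,a_r)$. Let $M_j(t)$ be the measure of $\{u\le t:\kappa_r(u)=j\}$. At time $t\le2$, put $j=\kappa_r(t)$ and $F=h-\lfloor t/\eta\rfloor\ge1$. The transport acts as follows.

- In each layer $i<F$ with $i\equiv\lfloor M_j(t)/\eta\rfloor\pmod2$, every edge sends coflow $j$ at rate $1/N$. The other layers $i<F$ are idle.
- In layer $F$, all edges send coflow $j$ at the common rate that saturates their upper ports.
- Deeper layers are filled greedily, by level, with the remaining capacity.

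The tree switches permanently to the greedy transport after time 2, or as soon as a flow in a layer $i\le F$ finishes.

This transport is order-preserving. Coflow $j$ has minimum level in the tree. It saturates the upper port of each sending edge in the layers up to $F$, and the lower port of each idle edge there. The greedy step handles the deeper layers.

By time $t$, an edge in a layer $i\le F$ has sent at most $(M_j(t)/2+2\eta)/N$ of coflow $j$. The alternation accounts for at most $M_j(t)/2+\eta$ time, and the layer has been layer $F$ for at most $\eta$ time.

Now let $t<T_r$, and let $a_j$ be the least multiple of $\eta$ exceeding $M_j(t)/2+2\eta$. Then
$$a_j+\dots+a_r\le(1-\varepsilon)/j+3n\eta\le1/j,$$
so this vector has a tree. That tree has not switched by time $t$, and coflow $r$ is unfinished in its first layer. ■

**Lemma 4** *There are $A,B>0$ with $A-mB=\gamma_q$ such that, for all $g\ge0$ and $\lambda>0$,*
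$$f(g,\lambda):=\frac{e^g-1}{1-e^{-\lambda}}\ \ge\ Ag-B\lambda.$$

**Proof** Let $g_*$ minimize $f(g,mg)/g$; the minimum is $\gamma_q$. Put
$$y_*=1-e^{-mg_*},\qquad A=e^{g_*}/y_*,\qquad B=(e^{g_*}-1)(1-y_*)/y_*^2.$$
Then $(A,-B)$ is the gradient of $f$ at $(g_*,mg_*)$. Stationarity gives $A-mB=\gamma_q$.

Let $y=1-e^{-\lambda}$. If $y\le1/A$, then $f\ge Ag$. Otherwise, the minimum of $f-Ag+B\lambda$ over $g$ is
$$G(y)=A-1/y-A\ln(Ay)-B\ln(1-y).$$
Here $G(1/A)>0$ and $G(y_*)=G'(y_*)=0$. The sign of $G'$ is that of the convex quadratic $(1-Ay)(1-y)+By^2$, which is positive at $1/A$ and at 1. So $G$ increases up to the first root, decreases up to the second, and then increases. It is positive at the first root, so $y_*$ is the second. Hence $G\ge0$. ■

**Proof of Theorem 2.** Split the coflows into windows. Start with $r=n$, take the window $[j,r]$ for a witness $j$ of $r$, and continue from $j-1$. Give a window the length $g=\ln((r+1)/j)$. The lengths sum to $\ln(n+1)$. By Lemma 3, the coflows of a window cost at least
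$$(r+1-j)T_r=(e^g-1)\,jT_r.$$

Suppose $j\ge2$. Let $W$ be the set of times in $[\varepsilon/n,2]$ at which the window contains a cut, and let $\lambda=\int_Wdt/t$. Since $j$ is a witness, $W\cap[0,T_r]$ has measure at least $(2-3\varepsilon)/j$. Since $1/t$ is decreasing, its measure is at most $T_r(1-e^{-\lambda})$. So the window costs at least
$$(2-3\varepsilon)f(g,\lambda)\ge(2-3\varepsilon)(Ag-B\lambda).$$
The last window has $j=1$ and costs at least $(2-3\varepsilon)(e^g-1)\ge(2-3\varepsilon)(Ag-O(1))$.

The windows are disjoint and there are at most $m$ cuts at any time. Hence $\sum\lambda\le m\ln(2n/\varepsilon)$, and the total cost is at least $(2-3\varepsilon)\gamma_q\ln n-O_{q,\varepsilon}(1)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $P_q\ge2\gamma_q$. Theorem 1 gives equality.

With unlimited levels, Lemma 3 with $n=1$ gives the lower bound 2. The completion order of an optimal schedule attains it. ■

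## 12. HARDNESS OF APPROXIMATION

We use the following result.

**Theorem (Guruswami and Lee [15])** *For all integers $Q,k\ge2$ and all $\alpha>0$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph with vertex set $V$.*

- ***Yes:*** *some $k$-coloring gives every edge at least $Q-1$ vertices of each color.*
- ***No:*** *every set of at least $\alpha|V|$ vertices contains an edge.*

We may assume that $|V|$ exceeds any given constant.

### 12.1 The Instance and the Yes Case

Fix a large integer $k$, and put $\varepsilon=1/k$, $Q=k^2$ and $d=Qk$. Fix an integer $I\ge1$, and put $\zeta=\varepsilon/(kI)$. The constants $K^*$, $N\ge k$ and $\alpha$ are chosen in §12.3.

Take $I$ disjoint copies of the hypergraph. The vertices of copy $r$ are the coflows of *class* $r$. Write $r(c)$ for the class of $c$, and $\mu(S)=|S|/|V|$ for a set $S$ of coflows.

A **$K$-backlog** is a nonnegative combination of the indicator vectors of at most $K$ edges, with coefficients that are multiples of $1/K$. A backlog $a$ is **light** if $\sum_cr(c)a_c\le1$.

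Consider all light $K$-backlogs with $K\le K^*$. For every two of them, $a$ and $b$, and every coflow $x$, add a gadget. It has new ingress ports $u_0,\dots,u_N$, new egress ports $z_0,\dots,z_N,v$, and three kinds of flows.

- *First wave:* each coflow $c$ sends $a_c$ from $u_l$ to $z_l$, for $0\le l\le N$.
- *Second wave:* each coflow $c$ sends $b_c/N$ from $u_l$ to $v$, for $1\le l\le N$.
- *Probe:* coflow $x$ sends $\zeta$ from $u_0$ to $v$.

The instance has polynomial size.

In the Yes case, a color occupies at most $Q+k-1$ vertices of an edge, which is a fraction at most $(1+\varepsilon)/k$. After reversing the colors if necessary, the mean color of a vertex is at most $(k+1)/2$.

Let $\Delta=(1+4\varepsilon)/k$. Send each coflow of class $r$ and color $i$ at constant rates during $[(i-1)\Delta/r,\,i\Delta/r]$. At most one color per class is active at a time. So a light backlog needs total rate at most $(1+\varepsilon)/(k\Delta)$, and a probe needs at most $\varepsilon/(k\Delta)$. Since $(1+1/N)(1+\varepsilon)+\varepsilon\le k\Delta$, the schedule is feasible. With $H_I=\sum_{r\le I}1/r$, we obtain
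$$\mathrm{OPT}\le(1+O(\varepsilon))\,|V|H_I/2.\tag{4}$$

For $I=1$, a fixed order by color meets the bound in (4) under every order-preserving transport. Each color has at most $\Delta$ data at each port. While a first-wave flow of color at most $i$ is unfinished, such colors saturate its ingress port. So it finishes by $i\Delta$.

By induction on $i$, flows of color $i$ into $v$ finish by $(i+1)\Delta$. Indeed, after time $i\Delta$ they are the only unfinished flows of color at most $i$ in the gadget, so they saturate $v$ until they finish.

### 12.2 Backlogs on a Single Server

Fix a strict order $\prec_t$ that changes finitely often. The **run** of a vector $a$ on an interval $J=[t_0,t_1]$ starts with $a_c$ data for each coflow $c$. It always serves, at rate 1, the first coflow under $\prec_t$ that has data left. Let $R_c(t)$ be the data left.

**Lemma 5** *Let $Y_c(t)\ge0$ be nonincreasing Lipschitz functions with total rate of decrease at most 1. Suppose that, outside a set of times of measure $\beta$, $Y_c$ decreases only when $Y_{c'}=0$ for all $c'\prec_tc$. Then, throughout $J$,*
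$$\sum_c(R_c(t)-Y_c(t))^+\le\sum_c(a_c-Y_c(t_0))^++\beta.$$
*In particular, runs are monotone and 1-Lipschitz in $\ell_1$ as functions of $a$.*

**Proof** The derivative of the left side is $\sum_{c:R_c>Y_c}(R_c'-Y_c')\le1$. It can be positive only if some $Y_c$ with $R_c>Y_c$ is decreasing. Then $R_c>0$, so the run serves some $c^*\preceq_tc$. Outside the exceptional times, either $c^*=c$ or $Y_{c^*}=0$. In both cases $R_{c^*}>Y_{c^*}$. The sum then includes $R'_{c^*}=-1$ and is nonpositive. For the last statement, let $Y$ be another run. ■

A **survivor** of a $K$-backlog is a coflow with at least $1/K$ data left at the end of the run. The next lemma finds a backlog that is almost used up, yet keeps a member in a prescribed moving set.

**Lemma 6** *For every $\delta\in(0,1/4)$ there are $K$ and $\alpha$, depending only on $\delta,d,I$, for which the following holds in the No case. Let $U$ be a set of coflows with $\mu(U)\ge1/2$, and let $|J|\le1$. Let $F(t)\subseteq U$ be piecewise constant with $\mu(F(t))\ge\delta$. Then some $K$-backlog supported in $U$ satisfies:*

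*(a) its run on $J$ ends with at most $\delta$ data left;*

*(b) outside a set of times of measure $\delta$, $F(t)$ contains a survivor.*

**Proof** Let $\omega=\delta/10$, and let $\xi>0$ be sufficiently small.

*Types.* Let $f_c\in L^2(J)$ be the indicator of $\{t:c\in F(t)\}$. The operator $\mathbb E_{c\in U}f_c\otimes f_c$ has trace at most 1. So its eigenvectors with eigenvalue above $\xi^2$ span a space of dimension at most $\xi^{-2}$. Write $f_c=p_c+h_c$, with $p_c$ in that space and $h_c$ orthogonal to it.

For independent uniform $c,c'\in U$, the value $\mathbb E\langle h_c,h_{c'}\rangle^2$ is the sum of squares of the other eigenvalues, which is at most $\xi^2$. Hence $\mathbb E|\langle h_c,h_{c'}\rangle|\le\xi$.

Split $U$ into at most $T=T(\xi,I)$ *types*, so that two coflows of one type have the same class and satisfy $\|p_c-p_{c'}\|\le\xi$. Inside each type, take a maximal family of disjoint edges. With $\alpha=\delta/(2T)$, these edges cover a set $U'$ with $\mu(U\setminus U')\le\delta/2$. Thus $|U'|\ge|U|/2$, and $\bar f=\mathbb E_{c\in U'}f_c$ is at least $\delta/(2I)$ everywhere on $J$.

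*Sampling.* Draw $\lceil1/\xi\rceil$ of these edges independently and uniformly, and let $Z$ list their vertices. Consider the inequalities
$$\|\mathbb E_{c\in Z}f_c-\bar f\|^2\le4\xi,\qquad \mathbb E_{c,c'\in Z}|\langle h_c,h_{c'}\rangle|\le20\xi.\tag{5}$$
Their left sides have expectations at most $\xi$ and $4\xi+\xi$. So each fails with probability at most $1/4$. For large $|V|$, the edges are distinct with probability at least $3/4$. Fix distinct edges that satisfy (5), and let $Z_\tau$ be the part of $Z$ of type $\tau$. We ignore types absent from $Z$.

*Covering.* Suppose $S\subseteq Z$ contains at least a fraction $\omega$ of every $Z_\tau$. Set $y_c=|Z_\tau|/|S\cap Z_\tau|$ for $c\in S\cap Z_\tau$, and $y_c=0$ outside $S$. Then $|1-y_c|\le1/\omega$, and $1-y_c$ sums to zero on each type. Therefore
$$\|\mathbb E_{c\in Z}(1-y_c)p_c\|\le\xi/\omega,\qquad\|\mathbb E_{c\in Z}(1-y_c)h_c\|\le\sqrt{20\xi}/\omega.$$
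With (5), this gives $\|\mathbb E_{c\in Z}y_cf_c-\bar f\|\le8\sqrt\xi/\omega$. The function $\mathbb E_{c\in Z}y_cf_c$ vanishes whenever $S\cap F(t)=\emptyset$. Such times therefore have measure at most $(16I\sqrt\xi/(\omega\delta))^2\le\delta$.

*Amounts.* Given numbers $x_\tau\in[0,2]$, spread $x_\tau$ data evenly over $Z_\tau$. Let $g_\tau(x)$ be the data of type $\tau$ that the run serves. It is continuous in $x$ by Lemma 5, and $\sum_\tau g_\tau\le1$. Brouwer's theorem gives a point with
$$x_\tau=(1+\delta/4)\,g_\tau(x)+\delta/(4T)\quad\text{for all }\tau.$$
At most $\delta/2$ data is then left in total. Type $\tau$ keeps at least $\delta x_\tau/5=2\omega x_\tau$. So at least a fraction $\omega$ of its members keep at least a fraction $\omega$ of their data. Let $S$ consist of these members. Each keeps at least $\omega\delta/(4T|Z|)$.

Choose $K\ge\max\{4T|Z|/(\omega\delta),\,2|Z|/\delta\}$, and round all amounts up to multiples of $1/K$. The amounts are constant on each sampled edge, so the result is a $K$-backlog. By Lemma 5, (a) holds and all members of $S$ are survivors. The covering step gives (b). ■

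### 12.3 The No Case

**Constants.** A *round* starts with a number $\theta>0$ and chooses, in this order,
$$\delta_2,\qquad K_2=K(\delta_2),\qquad\delta_1,\qquad K_1=K(\delta_1),\qquad\theta'.$$
Here $K(\cdot)$ comes from Lemma 6. Each of $\delta_2,\delta_1,\theta'$ is positive and sufficiently small in terms of all earlier constants. The first round starts with $\theta=1/2$, and each later round starts with the preceding $\theta'/I$.

For Theorem 3 we perform $\lceil2I^2q/\varepsilon\rceil$ rounds, and for Theorem 4 just one. Finally, we take $K^*$ and $N$ large enough, and $\alpha$ small enough, for all rounds.

**Levels of classes.** For Theorem 3, let $\prec_t$ sort coflows by level, then by increasing class, and then by a fixed index. Run the greedy transport for $\prec_t$. It is order-preserving for the coordinator's levels.

For each class and each level $l$, consider the fraction of the class whose level is at most $l$. A time is *clean* for a round if none of these $Iq$ fractions lies in $[\theta'/I,\theta)$. These intervals are disjoint across rounds. So for some round, the unclean times in $[0,2]$ have measure at most $\varepsilon/I$. Fix that round.

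The level of a *class* is the least $l$ for which its fraction is at least $\theta$. Define cuts and $\kappa_r(t)$ from the class levels, as in §7. At a clean time, let $E(t)$ be the set of coflows whose level is smaller than that of their class. At other times, let $E(t)=\emptyset$. Then $\mu(E(t))\le\theta'$, and we have the following property.

> $(*)$ At a clean time, the first $\theta|V|/2$ coflows outside $E(t)$ in the classes $1,\dots,r$ all have class $\kappa_r(t)$.

To see this, let $l$ be the level of class $\kappa_r(t)$. All coflows in question have level at least $l$, and those of smaller classes have level above $l$. At least $(\theta-\theta')|V|$ coflows of class $\kappa_r(t)$ have level exactly $l$, and they win ties against larger classes.

For Theorem 4, take $I=1$, any strict order $\prec_t$, and any transport that preserves it. Call all times clean, and set $E(t)=\emptyset$ and $\kappa_1=1$. Then $(*)$ holds trivially.

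In both settings, define $T_r$ by $\int_0^{T_r}\kappa_r(t)\,dt=2-4\varepsilon$.

**Lemma 7** *In the No case, all but a fraction $\varepsilon$ of class $r$ is unfinished at time $T_r$.*

**Proof** Split $[0,T_r]$ into consecutive intervals $J_1,J_2$ with $\int_{J_i}\kappa_r=1-2\varepsilon$. Their lengths lie between $1/(2I)$ and 1.

*Choosing the gadget.* Let $X_0$ be the set of coflows that lie in $E(t)$ for more than $\sqrt{\theta'}$ time during $[0,2]$. For $i=1,2$ in turn, define:

- $U_i$: the classes $1,\dots,r$, with $X_0,\dots,X_{i-1}$ removed;
- $F_i(t)$: the first $\lceil\delta_i|V|\rceil$ coflows of $U_i\setminus E(t)$, for $t\in J_i$;
- $X_i$: the coflows that lie in $F_i(t)$ for more than $\sqrt{\delta_i}$ time.

Markov's inequality gives $\mu(X_0)\le2\sqrt{\theta'}$ and $\mu(X_i)\le2\sqrt{\delta_i}$. In particular, $\mu(X_0\cup X_1\cup X_2)\le\min\{\varepsilon,\theta/4\}$. By $(*)$, $F_i(t)$ lies in class $\kappa_r(t)$ at clean times.

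Apply Lemma 6 to $(U_1,J_1,F_1)$ and $(U_2,J_2,F_2)$. This gives a $K_1$-backlog $a$ and a $K_2$-backlog $b$.

Both are light. Consider a clean time at which $F_i(t)$ contains a survivor and $E(t)$ misses the support of the backlog. The run then serves a member of $F_i(t)$, which has class $\kappa_r(t)$. The other times have measure at most $\varepsilon/I+\delta_i+dK_i\sqrt{\theta'}$. Adding the data left at the end, the class-weighted size of the backlog is at most
$$1-2\varepsilon+I\big(\varepsilon/I+2\delta_i+dK_i\sqrt{\theta'}\big)\le1.$$

Let $x$ be any coflow of class $r$ outside $X_0\cup X_1\cup X_2$. We show that its probe in the gadget $(a,b,x)$ is unfinished at $T_r$.

*First wave.* While the first-wave flow of $c$ at $u_l$ is unfinished, $u_l$ is saturated by coflows $\preceq_tc$. This is because all traffic to $z_l$ comes from $u_l$. By Lemma 5 with $\beta=0$, every survivor of $a$ is therefore unfinished at every $u_l$ throughout $J_1$.

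Let $S\subseteq U_2$ consist of $x$ and the support of $b$. Outside a set of times of measure
$$\beta_1=\delta_1+(dK_2+1)(\sqrt{\delta_1}+\sqrt{\theta'}),$$
$F_1(t)$ contains a survivor of $a$, and $S$ misses $F_1(t)\cup E(t)$. That survivor then precedes all of $S$, so nothing is sent to $v$. Hence $v$ receives at most $\beta_1$ data during $J_1$.

A survivor exists because $|J_1|>\delta_1$. So each $u_l$ is saturated throughout $J_1$. Since $\sum_ca_c\le|J_1|+\delta_1$, each $u_l$ has at most $2\beta_1$ first-wave data left at the end of $J_1$.

*Second wave.* Put $\eta=1/(4dK_2^2)$; we may assume $N\ge2/\eta$. Let $y_c(t)$ be the second-wave data of $c$ that is left. Call $t\in J_2$ *inverted* if $v$ receives data of some coflow $c$ although $y_{c'}(t)>\eta$ for some $c'\prec_tc$.

At an inverted time, $c'$ has unfinished second-wave flows at more than $\eta N$ ingress ports, since $b_{c'}\le1$. Port $v$ is not saturated by coflows $\preceq_tc'$, so all these ingress ports are saturated. They send to $v$ at total rate at most 1. Hence they send first-wave data at total rate at least $\eta N/2$. The ports $u_1,\dots,u_N$ have at most $2N\beta_1$ such data. So the inverted times have measure at most $\beta_2=4\beta_1/\eta$.

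Apply Lemma 5 on $J_2$ to the run of $b$ and to $Y_c=(y_c-\eta)^+$. Its right side is at most
$$\beta_1+dK_2\eta+\beta_2<1/K_2.$$
Hence every survivor $c$ of $b$ has $y_c>\eta$ throughout $J_2$.

During $J_2$, the probe is therefore served only at inverted times, when $F_2(t)$ contains no survivor, or when $x\in F_2(t)\cup E(t)$. By time $T_r$ it has sent at most
$$\beta_1+\beta_2+\delta_2+\sqrt{\delta_2}+\sqrt{\theta'}<\zeta.\qquad■$$

**Proof of Theorem 4.** Take $I=1$. In the Yes case, §12.1 gives a fixed order of cost at most $(1+O(\varepsilon))|V|/2$. In the No case, Lemma 7 gives cost at least $(1-\varepsilon)(2-4\varepsilon)|V|$. The quotient tends to 4 as $\varepsilon\to0$. ■

**Proof of Theorem 3.** The sequence $\rho_p$ is increasing. For reals $j_0\ge j_1\ge\dots\ge j_p>0$,
$$\sum_{i=1}^pj_i\ln(j_{i-1}/j_i)\le\rho_{p+1}\,j_0.\tag{6}$$
Indeed, by induction the sum is at most $j_1(\ln(j_0/j_1)+\rho_p)$, whose maximum over $j_1$ is $e^{\rho_p-1}j_0$.

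The times $T_r$ are nonincreasing in $r$ and at most 2. So the indices with $T_r>t$ form an initial segment $1,\dots,R(t)$, and
$$(2-4\varepsilon)H_I=\int_0^2\sum_{r\le R(t)}\frac{\kappa_r(t)}r\,dt.$$
Fix $t$ with $R=R(t)\ge1$. Let $j_1>\dots>j_p$ be the cuts that are at most $R$, so that $p\le q-1$, and let $j_0=R$. The terms with $\kappa_r=j_i$ sum to at most $1+j_i\ln(j_{i-1}/j_i)$. Those with $\kappa_r=1$ sum to at most $1+\ln R$. By (6), the integrand is at most
$$\rho_qR+q+\ln R\le(\rho_q+\varepsilon)R+q+\ln(1/\varepsilon).$$
Since $\int_0^2R(t)\,dt=\sum_rT_r$, it follows that
$$\sum_rT_r\ge\frac{(2-4\varepsilon)H_I-2q-2\ln(1/\varepsilon)}{\rho_q+\varepsilon}.$$

Take $I$ large in terms of $q$ and $\varepsilon$. By Lemma 7, the cost in the No case is at least $(2/\rho_q-O(\varepsilon))|V|H_I$. This exceeds the bound (4) by a factor $4/\rho_q-O(\varepsilon)$.

The greedy transport uses rates 0 and 1, and changes them only when a level changes or a flow finishes. So a polynomial-time coordinator can be simulated with it in polynomial time. If its ratio were below $4/\rho_q$, then for small $\varepsilon$ the resulting cost would distinguish the Yes case from the No case.

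Finally, $\rho_2=1/e$, which matches Theorem 1 for $q=2$. The numbers $x_q=1-\rho_q$ satisfy $x_{q+1}=1-e^{-x_q}$, and so
$$\tfrac12\le\frac1{x_{q+1}}-\frac1{x_q}\le\tfrac12+\frac{x_q}{12}.$$
The left inequality gives $x_q=O(1/q)$. Summing both then gives $1/x_q=q/2+O(\log q)$. Hence $4/\rho_q=4+8/q+O(\log q/q^2)$, which matches the expansion in Theorem 1. ■
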